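# Sharp error conditions for the convergence of the Riemannian proximal gradient method with inexact oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xie, Qi, Yang and Zhang proved that the Riemannian proximal gradient method with inexact oracle (RPG-IO) converges under the Kurdyka–Łojasiewicz (KL) property if the tails of the oracle errors decay fast enough. We determine the optimal summability exponent of the errors for semialgebraic and subanalytic objectives. Let $\theta\in[1/2,1)$ be the KL exponent and let $\epsilon_k=\delta_k^{1/(2-q)}$ be the normalized oracle error. For constant or monotone step sizes, the iterates converge whenever $\sum_k\epsilon_k^{\min\{1,4(1-\theta)\}}<\infty$, and this exponent cannot be increased. In particular, summable errors guarantee convergence if and only if $\theta\le 3/4$. The iterates may have infinite length in this regime. The proof therefore estimates their squared displacement, by means of Lipschitz stratifications. For step sizes that oscillate freely, the optimal exponent drops to $2(1-\theta)$.

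## 1. Introduction

We consider the composite problem
$$\min_{x\in\mathcal M}F(x):=f(x)+h(x),\tag{1.1}$$
where $\mathcal M$ is a finite-dimensional Riemannian manifold, $f$ has a locally Lipschitz gradient, $h$ is locally Lipschitz, and $F$ is bounded below. In typical applications, such as sparse principal component analysis, $\mathcal M$ and $F$ are semialgebraic.

In [2], Huang and Wei introduced a Riemannian proximal gradient method for (1.1). In [1], Huang et al. combined it with the inexact $(\delta_k,L_k)$-oracle of degree $q$ from [3, 4] and called the result RPG-IO. Throughout, we write
$$\epsilon_k:=\delta_k^{1/(2-q)}.$$
For KL exponent $\theta$, their main theorem [1, Theorem 4.7] gives convergence of iterates lying in a compact set under the condition
$$\sum_{k}\Big(\sum_{i\ge k}\epsilon_i^2\Big)^{\theta}<\infty.\tag{1.2}$$

More is known in the Euclidean setting. In [5], Frankel et al. allowed summable errors in the subgradient bound, but required exact descent. In [6], Sun et al. treated non-descent methods with errors $\mathcal O(k^{-s})$, $s>1$. In [8], building on [7], Qiu et al. obtained a framework for smooth problems in which the exponent $\theta$ in (1.2) may be replaced by any number in $(0,1)$. In [9], Mordukhovich and Pérez-Aros studied inexact proximal random reshuffling. They need the KL property at only one accumulation point, and their tail condition does not depend on the desingularizing function. For step sizes bounded away from zero, these approaches obtain convergence from finite length of the iterates.

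In this paper we go beyond the finite-length regime. Compared with [1], we add two hypotheses: $F$ is tame (for example, subanalytic), and the step sizes have finite quadratic variation (for example, they are constant or monotone). Our contributions are as follows.

- We prove that RPG-IO converges to a stationary point if it has an accumulation point and
$$\sum_k\Big(\epsilon_k+\min\{\epsilon_k^{4(1-\theta)},\,k\epsilon_k^2\}\Big)<\infty.\tag{1.3}$$
This is strictly weaker than (1.2), even with any other exponent below one in (1.2). For $\theta\le3/4$ it is just $\sum_k\epsilon_k<\infty$.
- For $q\le1$, we show that the exponent $\min\{1,4(1-\theta)\}$ is optimal. (For $q>1$ the oracle returns the exact gradient.) We also exhibit runs of infinite length that satisfy (1.3). No criterion that implies finite length can cover them.
- We show that the hypothesis on the step sizes cannot be omitted. Without it the optimal exponent is $2(1-\theta)$, and summable errors suffice only for $\theta\le1/2$.
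- We give a convergence rate that assumes no pointwise decay rate of the errors.

Lipschitz stratifications were applied to the subgradient method by Lai and Song [10] and by Chzhen and Schechtman [11]. The diameter bound of [10], which concerns small decreasing steps, is the closest precedent that we know for our displacement estimate.

Section 2 collects preliminaries, and Section 3 recalls the oracle. Section 4 proves a geometric inequality, which Section 5 applies to RPG-IO. Section 6 contains the counterexamples, and Section 7 concludes.

## 2. Notation and preliminaries

The manifold $\mathcal M$ is smooth and has dimension $n$, and $R:T\mathcal M\to\mathcal M$ is a smooth retraction. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Riemannian metric and norm, and $v\cdot w$ and $|v|$ for the Euclidean ones. The letters $c,C$ denote positive constants that may change from line to line.

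The symbol $\partial$ denotes the Riemannian Clarke subdifferential. In a chart with Gram matrix $G(x)$, we have $\operatorname{grad}f=G^{-1}\nabla f$ and $\partial F=G^{-1}\partial_EF$. Here $\partial_EF(x)$ is the convex hull of the limits of $\nabla F(y)$ as $y\to x$ through points of differentiability [12, Theorem 2.5.1].

**Definition 1.** The function $F$ has *KL exponent* $\theta<1$ at $\bar x$ if, for all $x$ near $\bar x$,
$$|F(x)-F(\bar x)|^\theta\le C\operatorname{dist}(0,\partial F(x)).$$

A KL exponent can always be increased, so we assume $\theta\ge1/2$.

**Definition 2.** The function $F$ is *tame at* $\bar x$ if, in some smooth chart, its restriction to a closed ball centered at $\bar x$ is definable in a polynomially bounded o-minimal structure [13].

This includes continuous subanalytic functions on analytic manifolds. A locally Lipschitz tame function has a KL exponent, by [14] and polynomial boundedness. We do not require $f$, $h$, $R$ or the metric to be definable.

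A *stratification* of a compact definable set $X\subset\mathbb R^m$ is a filtration $X^0\subset X^1\subset\dots\subset X^{\dim X}=X$ by closed definable sets such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold, where $X^{-1}=\emptyset$. The connected components of these differences are the *strata*. Let $T_p$ be the tangent space at $p$ of the stratum through $p$. A vector field $\xi$ on a subset of $X$ is *stratified* if $\xi(p)\in T_p$ at every point of that subset.

We need two published results. The first concerns Lipschitz stratifications in the sense of Mostowski.

**Lemma 2.1** ([15, Proposition 1.5], [16], [17, Theorem 2.6]). *Let $X$ be compact and definable in a polynomially bounded o-minimal structure. Fix finitely many definable subsets of $X$, one of which is a singleton. There are a stratification of $X$, in which each of these subsets is a union of strata, and a constant $C$ with the following property. If $j\ge1$ and $W$ is compact with $X^{j-1}\subset W\subset X^j$, then every $1$-Lipschitz stratified field on $W$ extends to a $C$-Lipschitz stratified field on $X$.*

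The usual formulation extends the field to $X^j$, with a constant that also involves a bound on the field. Here $X^0\ne\emptyset$ and stratified fields vanish on $X^0$, so such a bound is automatic. Repeated extension then reaches $X$.

**Lemma 2.2** ([18]). *There is a constant $\Lambda$, depending only on $m$, such that every definable subset of $\mathbb R^m$ is a finite union of sets $Y$ with the following property: any $p,p'\in Y$ are joined in $Y$ by an arc of length at most $\Lambda|p-p'|$.*

## 3. Inexact first-order oracle and gradient errors

**Definition 3** ([1]). A *$(\delta,L)$-oracle of degree* $q\in[0,2)$ for $f$ assigns to every $x\in\mathcal M$ a vector $g(x)\in T_x\mathcal M$ such that
$$f(R_x(\eta))\le f(x)+\langle g(x),\eta\rangle+\frac L2\|\eta\|^2+\delta\|\eta\|^q\qquad\forall\,\eta\in T_x\mathcal M.\tag{3.1}$$

**Example 1.** Let $\mathcal M=\mathbb R^n$, $R_x(\eta)=x+\eta$, and $q\in[0,1]$. Suppose that $\nabla f$ is $L_f$-Lipschitz and $|e|\le\epsilon$. Then $\nabla f+e$ is an $(\epsilon^{2-q},L_f+2)$-oracle. Indeed, $\epsilon|\eta|\le|\eta|^2+\epsilon^{2-q}|\eta|^q$, as one sees by comparing $|\eta|$ with $\epsilon$.

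Conversely, the gradient error bound postulated in [1, Assumption 1] holds automatically on compact sets.

**Proposition 3.1.** *Let $f$ have a locally Lipschitz gradient, let $\Omega\subset\mathcal M$ be compact, and let $\bar L\ge0$. There is $C$ such that every $(\delta,L)$-oracle of degree $q$ with $\delta\le1$ and $L\le\bar L$ satisfies*
$$\|g(x)-\operatorname{grad}f(x)\|\le C\delta^{1/(2-q)}\qquad\forall\,x\in\Omega.$$
*If $q>1$, then $g=\operatorname{grad}f$.*

**Proof.** For $x\in\Omega$ and $\|\eta\|\le1$, we have
$$f(R_x(\eta))\ge f(x)+\langle\operatorname{grad}f(x),\eta\rangle-C\|\eta\|^2.$$
Combine this with (3.1), taking $\eta$ of norm $s\in(0,1]$ in the direction of $\operatorname{grad}f(x)-g(x)$. This gives $\|g(x)-\operatorname{grad}f(x)\|\le Cs+\delta s^{q-1}$. If $\delta=0$ or $q>1$, let $s\to0$. Otherwise take $s=\delta^{1/(2-q)}$. ∎

## 4. A chain inequality on stratified sets

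Let $X\subset\mathbb R^m$ be stratified as in Lemma 2.1, and let $\mathcal V$ be the set of $1$-Lipschitz stratified fields on $X$. These fields are bounded by $\operatorname{diam}X$. We show that short steps which are almost orthogonal to all of them cannot add up to a large displacement. Orthogonality is measured by the following perturbations of the squared distance.

**Definition 4.** Let $\{\tau_k\}$ be a nondecreasing sequence. For $p\in X$, let $Q_k(p,\cdot)$ be a $C^1$ function near $X$, with gradient $B_k(p,\cdot)$. The family $\{Q_k\}$ is *admissible* if there are $c_1,C_1>0$ such that, for all $p,p',p''\in X$ and $k\le l$,
$$c_1|p-p'|^2\le Q_k(p,p')\le C_1|p-p'|^2,\tag{4.1}$$
$$|B_k(p,p')|\le C_1|p-p'|,\qquad B_k(p,p')\cdot(p'-p)\ge c_1|p-p'|^2,\tag{4.2}$$
$$|B_k(p,p'')-B_k(p,p')-B_l(p',p'')|\le C_1\big(|p-p'|+\sqrt{\tau_l-\tau_k}\big)|p'-p''|.\tag{4.3}$$

A *chain* is a finite sequence $a_i=(p_i,k_i)$, $0\le i\le s$, with $p_i\in X$ and nondecreasing indices $k_i$. Its *length* is $\sum_i|p_i-p_{i-1}|$. Its *cost* is $\sum_i\kappa(a_{i-1},a_i)$, where
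$$\kappa\big((p,k),(p',l)\big):=\sup_{\xi\in\mathcal V}|\xi(p')\cdot B_k(p,p')|+|p-p'|^2+\tau_l-\tau_k.$$

**Theorem 4.1.** *For an admissible family there is a constant $C$ such that every chain, with any number $s$ of links, satisfies*
$$\kappa(a_0,a_s)\le C\sum_{i=1}^s\kappa(a_{i-1},a_i).\tag{4.4}$$

**Proof.** *Step 1: a bound involving the length.* Consider a chain of length $\lambda$, and put $T=\tau_{k_s}-\tau_{k_0}$. Apply (4.3) to $(p_0,p_{i-1},p_i)$ with indices $k_0,k_{i-1}$, and sum over $i$. Since $B_{k_0}(p_0,p_0)=0$,
$$\Big|B_{k_0}(p_0,p_s)-\sum_iB_{k_{i-1}}(p_{i-1},p_i)\Big|\le C_1(\lambda+\sqrt T)\lambda\le C(\lambda^2+T).$$
Take the inner product with $\xi(p_s)$, where $\xi\in\mathcal V$. Replacing $\xi(p_s)$ by $\xi(p_i)$ in the $i$th summand causes a total error of at most $C_1\lambda^2$. Since $T$ is at most the cost, we obtain
$$\kappa(a_0,a_s)\le C(\text{cost}+\lambda^2).\tag{4.5}$$
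If $s\le4$, then $\lambda^2\le4\cdot\text{cost}$. Thus (4.4) holds for chains with at most four links. We call this the *short-chain bound*.

*Step 2: finite unions.* Call $Y\subset X$ *good* if (4.4) holds, with a constant depending on $Y$, for all chains whose points lie in $Y$. We claim that the union of two good sets $Y,Z$ is good.

First consider a chain with $s\ge2$ whose interior points lie in $Z$. It satisfies (4.4), by goodness of $Z$ and the short-chain bound for $a_0,a_1,a_{s-1},a_s$.

Now take a chain in $Y\cup Z$ that visits $Y$, and let $b_1,\dots,b_r$ be its successive visits. The preceding observation applies to each piece obtained by cutting at these visits. Hence
$$\kappa(a_0,b_1)+\sum_{i=2}^r\kappa(b_{i-1},b_i)+\kappa(b_r,a_s)\le C\cdot\text{cost}.$$
Goodness of $Y$ bounds $\kappa(b_1,b_r)$. The short-chain bound for $a_0,b_1,b_r,a_s$ then proves the claim.

Singletons are good by (4.5), so the finite set $X^0$ is good. We now assume that $X^{j-1}$ is good and prove that $X^j$ is good.

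*Step 3: almost flat pieces.* Let $\Pi_p$ be the orthogonal projection onto $T_p$, and set $\omega=c_1/(2C_1)$. The map $p\mapsto\Pi_p$ is bounded and definable. We can therefore partition $X^j\setminus X^{j-1}$ into finitely many definable sets on which it oscillates by at most $\omega/\Lambda$ in operator norm. Decompose these sets further by Lemma 2.2. By Step 2, it suffices to prove that each resulting piece $Y$ is good.

Let $p,p'\in Y$ be distinct, and let $\gamma$ be the arc from Lemma 2.2, parametrized by length. Since $\dot\gamma\in T_\gamma$ almost everywhere,
$$|(I-\Pi_{p'})(p'-p)|\le\int|(\Pi_\gamma-\Pi_{p'})\dot\gamma|\le\omega|p-p'|.$$
Thus, by (4.2), the vector $w=\Pi_{p'}(p'-p)/|p'-p|$ satisfies $w\cdot B_k(p,p')\ge\frac{c_1}2|p-p'|$.

Write $d(\cdot)=\operatorname{dist}(\cdot,X^{j-1})$, which is positive on $Y$. The field equal to $0$ on $X^{j-1}$ and to $d(p')w$ at $p'$ is stratified and $1$-Lipschitz. Extend it by Lemma 2.1 and divide by the constant of that lemma to obtain an element of $\mathcal V$. Since $d(p)\le d(p')+|p-p'|$, the definition of $\kappa$ gives
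$$d(p)\,|p-p'|\le C\kappa\big((p,k),(p',l)\big)\qquad\forall\,p,p'\in Y.\tag{4.6}$$

*Step 4: blocks.* Cut a chain in $Y$ into consecutive blocks as follows. A block starting at $p$ ends as soon as its length is at least $d(p)/2$, and it is then called *complete*. The last block may end earlier, at $a_s$.

Consider a block of length $\lambda$ starting at $p$, and let $\ell$ be the length of its last link. Every link starts at a point where $d\ge d(p)/2$. Hence (4.6) bounds $d(p)\lambda$ by a constant times the cost of the block. Moreover, $\lambda\le d(p)/2+\ell$, so
$$\lambda^2\le d(p)\lambda+\ell^2\le C\cdot(\text{cost of the block}).\tag{4.7}$$
By (4.5), every block satisfies (4.4). If there is no complete block, we are done.

Otherwise, let $a_0=b_0,b_1,\dots,b_r$ be the endpoints of the complete blocks, and let $\sigma_i$ be the cost of the $i$th block. At both ends of a complete block we have $d\le3\lambda$. Therefore
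$$d(b_{i-1})^2+\kappa(b_{i-1},b_i)+d(b_i)^2\le C\sigma_i,\tag{4.8}$$
where $d(b)$ means $d(p)$ for $b=(p,k)$.

*Step 5: projection to $X^{j-1}$.* For $b=(p,k)$, let $\hat p$ minimize $Q_k(p,\cdot)$ over $X^{j-1}$, and put $\hat b=(\hat p,k)$. By (4.1), $|p-\hat p|\le Cd(p)$. The stratum through $\hat p$ lies in $X^{j-1}$, so $B_k(p,\hat p)\perp T_{\hat p}$. Also, (4.3) applied to $(p,\hat p,p)$ gives
$$|B_k(p,\hat p)+B_k(\hat p,p)|\le C_1|p-\hat p|^2.$$
Since the fields in $\mathcal V$ are bounded and $1$-Lipschitz, it follows that
$$\kappa(b,\hat b)+\kappa(\hat b,b)\le Cd(b)^2.\tag{4.9}$$

By (4.8), (4.9) and the short-chain bound, $\kappa(\hat b_{i-1},\hat b_i)\le C\sigma_i$. Goodness of $X^{j-1}$ yields $\kappa(\hat b_0,\hat b_r)\le C\sum_i\sigma_i$. Finally, the short-chain bound for $b_0,\hat b_0,\hat b_r,b_r,a_s$ gives (4.4). Thus $Y$ is good, which completes the induction. ∎

## 5. Convergence analysis of RPG-IO

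We analyze the method of [1] without modification.

**Algorithm 1 (RPG-IO).** Given $x_0\in\mathcal M$ and $q\in[0,2)$, for $k=0,1,\dots$:

1. Choose $\delta_k,L_k\ge0$ and $t_k>0$. Let $g_k$ be a $(\delta_k,L_k)$-oracle of degree $q$.
2. Put $\ell_k(\eta)=\langle g_k(x_k),\eta\rangle+\frac1{2t_k}\|\eta\|^2+h(R_{x_k}(\eta))$.
3. Find $\eta_k$ with $0\in\partial\ell_k(\eta_k)$ and $\ell_k(\eta_k)\le\ell_k(0)$.
4. Set $x_{k+1}=R_{x_k}(\eta_k)$.

**Assumption 1.** The functions $f,h$ are as in (1.1), and there are $t_{\min},\sigma>0$ such that $t_{\min}\le t_k\le1/(L_k+\sigma)$ for all $k$.

For $q>0$, both step-size rules of [1] satisfy the upper bound with $\sigma=q\rho$, where $\rho$ is the parameter used there.

**Definition 5.** Let $\tau_k$ be the maximum of $\sum_i|t_{k_i}-t_{k_{i-1}}|^2$ over all increasing sequences of indices in $\{0,\dots,k\}$. The step sizes have *finite quadratic variation* if $\tau_\infty:=\sup_k\tau_k<\infty$.

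Examples are bounded monotone sequences, sequences of bounded variation, and sequences with $\sum_k(t_k-t)^2<\infty$ for some $t$. By definition,
$$|t_l-t_k|^2\le\tau_l-\tau_k\qquad(k\le l).\tag{5.1}$$

### 5.1. Approximate descent and a local model

The first lemma is essentially contained in [1, Theorems 4.1 and 4.3].

**Lemma 5.1.** *Under Assumption 1,*
$$F(x_{k+1})+\frac\sigma4\|\eta_k\|^2\le F(x_k)+C\epsilon_k^2.\tag{5.2}$$
*If $\sum_k\epsilon_k^2<\infty$, then $\|\eta_k\|\to0$ and $\{F(x_k)\}$ converges.*

**Proof.** Inequality (3.1) and $\ell_k(\eta_k)\le\ell_k(0)$ give
$$F(x_{k+1})\le F(x_k)-\frac\sigma2\|\eta_k\|^2+\epsilon_k^{2-q}\|\eta_k\|^q.$$
Young's inequality yields (5.2). The sequence $F(x_k)+C\sum_{i\ge k}\epsilon_i^2$ is bounded below and decreases by at least $\frac\sigma4\|\eta_k\|^2$ at step $k$. This proves the remaining claims. ∎

For the rest of this section, suppose that Assumption 1 holds, that $\sum_k\epsilon_k^2<\infty$, and that $\bar x$ is an accumulation point of $\{x_k\}$. Then
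$$u_k:=F(x_k)-F(\bar x)\to0.$$
We work in a chart with $\bar x=0$, chosen as in Definition 2 when $F$ is tame. Below, $K$ is a sufficiently small closed ball centered at $0$, and $k_0$ is sufficiently large.

By the implicit function theorem, $R_x$ has a local inverse $\Theta(x,\cdot)$, where $\Theta$ is smooth near $(0,0)$. There is a symmetric bilinear map $S(x)$, smooth in $x$, such that with $d=z-x$,
$$\Theta(x,z)=d+\tfrac12S(x)[d,d]+\mathcal O(|d|^3),\qquad D_z\Theta(x,z)=I+S(x)[d,\cdot\,]+\mathcal O(|d|^2).\tag{5.3}$$
Define the symmetric matrix $P(x)$ by $v\cdot P(x)w=\nabla f(x)\cdot S(x)[v,w]$. Put $M_k(x)=G(x)/t_k+P(x)$ and
$$Q_k(x,z)=\tfrac12\,d\cdot M_k(x)d-f(z)+f(x)+\nabla f(x)\cdot d,$$
$$B_k(x,z)=\nabla_zQ_k(x,z)=M_k(x)d-\nabla f(z)+\nabla f(x).$$
The next lemma adapts the standard interpretation of a proximal gradient step as a Bregman proximal step for $F$.

**Lemma 5.2.**

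*(1) If $k\ge k_0$ and $x_k,x_{k+1}\in K$, then $|x_{k+1}-x_k|\le C\|\eta_k\|$, and some $v_{k+1}\in\partial_EF(x_{k+1})$ satisfies*
$$|v_{k+1}+B_k(x_k,x_{k+1})|\le C(\epsilon_k+\|\eta_k\|^2),\qquad|v_{k+1}|\le C(\epsilon_k+\|\eta_k\|).\tag{5.4}$$

*(2) If the step sizes have finite quadratic variation, then $\{Q_k\}_{k\ge k_0}$ satisfies (4.1)–(4.3) on $K$.*

**Proof.** (1) Since $\eta_k$ is small, $\eta_k=\Theta(x_k,x_{k+1})$. By (5.3), the norm of $d=x_{k+1}-x_k$ is comparable to $\|\eta_k\|$. Clarke stationarity is invariant under local diffeomorphisms, so
$$0\in D_z\Theta(x_k,x_{k+1})^\top G(x_k)\big(g_k(x_k)+\eta_k/t_k\big)+\partial_Eh(x_{k+1}).$$
As $L_k\le1/t_{\min}$, Proposition 3.1 gives $G(x_k)g_k(x_k)=\nabla f(x_k)+\mathcal O(\epsilon_k)$. By (5.3), the first term in the inclusion therefore equals
$$\nabla f(x_k)+M_k(x_k)d+\mathcal O(\epsilon_k+|d|^2).$$
Since $\partial_EF=\nabla f+\partial_Eh$, the first estimate in (5.4) follows. The second follows from $|B_k(x,z)|\le C|z-x|$.

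(2) The upper bounds in (4.1) and (4.2) hold because $\nabla f$ is Lipschitz on $K$ and the matrices $M_k$ are uniformly bounded. Next,
$$B_k(x,z)-B_k(x,y)-B_l(y,z)=(M_k(x)-M_l(y))(z-y),$$
and $|M_k(x)-M_l(y)|\le C(|x-y|+|t_k-t_l|)$. Together with (5.1), this proves (4.3).

By (5.1), $t_k$ converges to some $t>0$. Use $L_k\le1/t_k-\sigma$ in (3.1) and let $k\to\infty$. By Proposition 3.1, for $x\in K$,
$$f(R_x(\eta))\le f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\tfrac12(1/t-\sigma)\|\eta\|^2.$$
For $k\ge k_0$, we have $1/t-\sigma\le1/t_k-\sigma/2$. Substituting $\eta=\Theta(x,z)$ and using (5.3), with $d=z-x$, gives
$$Q_k(x,z)\ge\frac\sigma4\,d\cdot G(x)d-C|d|^3.$$
This is the lower bound in (4.1) once $K$ is small. Finally,
$$B_k(x,z)\cdot d=Q_k(x,z)+Q_k(z,x)+\tfrac12\,d\cdot(M_k(x)-M_k(z))d.$$
The last term is $\mathcal O(|d|^3)$, so shrinking $K$ again gives (4.2). ∎

### 5.2. Sequential convergence without finite length

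The following estimate replaces the usual length bound. It does not use the KL inequality.

**Proposition 5.3.** *Suppose that $F$ is tame at $\bar x$ and the step sizes have finite quadratic variation. If $k_0\le k<m$ and $x_k,\dots,x_m\in\operatorname{int}K$, then*
$$|x_m-x_k|^2\le C\sum_{i=k}^{m-1}\big(|u_{i+1}|+\|\eta_i\|^2+\epsilon_i\big)+C(\tau_m-\tau_k).\tag{5.5}$$

**Proof.** Let $\Gamma$ be the graph of $F-F(\bar x)$ over $K$, and put
$$X=\Gamma\cup(K\times\{0\})\subset\mathbb R^{n+1}.$$
Apply Lemma 2.1 with the subsets $\Gamma$, $K\times\{0\}$ and $\{(0,0)\}$. By Lemma 5.2, the family
$$\widetilde Q_k\big((x,u),(z,u')\big)=Q_k(x,z)+\tfrac12(u'-u)^2$$
is admissible on $X$. Its gradient is $\widetilde B_k=(B_k(x,z),u'-u)$.

Write $\xi\in\mathcal V$ as $(\xi',\xi'')$, with values in $\mathbb R^n\times\mathbb R$. We claim that, for $p=(x,u)\in\Gamma$ with $x\in\operatorname{int}K$,
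$$|\xi''(p)|\le|u|,\qquad \xi'(p)\cdot v=\xi''(p)\quad\forall\,v\in\partial_EF(x).\tag{5.6}$$
Estimates of this type go back to Parusiński [16]. To prove the claim, note that $K\times\{0\}$ is a union of strata, so $\xi''(x,0)=0$. The first assertion then follows from the Lipschitz bound. Since $\Gamma$ is a union of strata, $\xi(p)$ is the velocity of a curve in $\Gamma$. Hence $\xi'(p)\cdot\nabla F(x)=\xi''(p)$ wherever $F$ is differentiable. Continuity of $\xi$ and $F$ allows us to pass to limits of gradients and then to their convex hull. This proves (5.6).

Let $p_i=(x_i,u_i)$. By (5.4), (5.6) and the boundedness of $\{u_i\}$,
$$|\xi(p_{i+1})\cdot\widetilde B_i(p_i,p_{i+1})|\le C\big(|u_{i+1}|+\epsilon_i+\|\eta_i\|^2\big)\qquad\forall\,\xi\in\mathcal V.$$
Also $|p_{i+1}-p_i|\le C\|\eta_i\|$, since $F$ is Lipschitz on $K$. Theorem 4.1, applied to the chain $(p_i,i)$, $k\le i\le m$, now gives (5.5). ∎

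We next bound the sum of the gaps $|u_i|$. Suppose that $F$ has KL exponent $\theta$ at $\bar x$, and set
$$s_k=|u_{k+1}|+\|\eta_k\|^{1/\theta}.$$
We may assume that $s_k\le1$ for $k\ge k_0$. If also $x_k,x_{k+1}\in K$, the KL inequality and (5.4) give $|u_{k+1}|^{2\theta}\le C(\|\eta_k\|^2+\epsilon_k^2)$. Combining this with (5.2), we obtain constants $c_0\in(0,1]$ and $C_0>0$ such that
$$u_{k+1}+c_0s_k^{2\theta}\le u_k+C_0\epsilon_k^2.\tag{5.7}$$

The next lemma uses the tail correction of [7, 1], applied to only some of the errors. A related case distinction appears in [9], and signed powers of the gap appear in [10].

**Lemma 5.4.** *Let $J\subset\mathbb N$, $\beta\in(0,1]$ and $\nu=2\theta+\beta-1$. Define*
$$\phi(u)=\operatorname{sgn}(u)|u|^\beta,\qquad A_k=C_0\sum_{i\ge k,\ i\in J}\epsilon_i^2,\qquad w_k=u_k+A_k.$$
*If $k_0\le k<m$ and $x_k,\dots,x_m\in K$, then*
$$c\sum_{i=k}^{m-1}s_i^\nu\le\phi(w_k)-\phi(w_m)+C\sum_{i=k}^{m-1}\big(\epsilon_i^{2\beta}\mathbf 1_{i\notin J}+A_{i+1}^\nu\big).\tag{5.8}$$

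**Proof.** By (5.7), $w_{i+1}+c_0s_i^{2\theta}\le w_i+C_0\epsilon_i^2\mathbf 1_{i\notin J}$. The function $\phi$ is increasing, and $\phi(a+b)-\phi(a)\le2b^\beta$ for $a\in\mathbb R$ and $b\ge0$. Therefore
$$0\le\Delta_i:=\phi(w_{i+1}+c_0s_i^{2\theta})-\phi(w_{i+1})\le\phi(w_i)-\phi(w_{i+1})+C\epsilon_i^{2\beta}\mathbf 1_{i\notin J}.$$

If $s_i>A_{i+1}$, the interval $[w_{i+1},w_{i+1}+c_0s_i^{2\theta}]$ lies in $[-3s_i,3s_i]$. There $\phi'\ge\beta(3s_i)^{\beta-1}$ away from zero, so $\Delta_i\ge cs_i^\nu$. If $s_i\le A_{i+1}$, then $s_i^\nu\le A_{i+1}^\nu$.

In both cases, $cs_i^\nu\le\Delta_i+cA_{i+1}^\nu$. Summing over $i$ proves (5.8). ∎

We can now prove the main theorem.

**Theorem 5.5.** *Suppose that Assumption 1 holds and the step sizes have finite quadratic variation. Let $\bar x$ be an accumulation point of $\{x_k\}$ at which $F$ is tame and has KL exponent $\theta\in[1/2,1)$. If*
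$$\sum_k\Big(\epsilon_k+\min\{\epsilon_k^{4(1-\theta)},\,k\epsilon_k^2\}\Big)<\infty,$$
*then $x_k\to\bar x$ and $0\in\partial F(\bar x)$. In particular, each of the following conditions is sufficient:*

1. *$\theta\le3/4$ and $\sum_k\epsilon_k<\infty$;*
2. *$\theta\ge3/4$ and $\sum_k\epsilon_k^{4(1-\theta)}<\infty$;*
3. *$\sum_k(\epsilon_k+k\epsilon_k^2)<\infty$, for any $\theta$.*

**Proof.** The errors are summable, hence square summable, so the preceding results apply. In Lemma 5.4, take
$$\beta=2(1-\theta),\qquad J=\{i:i\epsilon_i^2<\epsilon_i^{4(1-\theta)}\}.$$
Then $\nu=1$, $w_k\to0$, and
$$\sum_{i\notin J}\epsilon_i^{2\beta}<\infty,\qquad\sum_{i\ge0}A_{i+1}=C_0\sum_{i\in J}i\epsilon_i^2<\infty.$$
Since $1/\theta\le2$, we have $|u_{i+1}|+\|\eta_i\|^2\le s_i$ for $i\ge k_0$. Thus, whenever $k_0\le k<m$ and $x_k,\dots,x_m\in\operatorname{int}K$, inequalities (5.5) and (5.8) give
$$|x_m-x_k|^2\le\omega_k:=C\Big(\sup_{i\ge k}|w_i|^\beta+\sum_{i\ge k}\big(\epsilon_i+\epsilon_i^{2\beta}\mathbf 1_{i\notin J}+A_{i+1}\big)+\tau_\infty-\tau_k\Big).\tag{5.9}$$
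Here $\omega_k\to0$.

Let $r_0$ be the radius of $K$. Since $\|\eta_i\|\to0$, we may assume that $x_{i+1}\in\operatorname{int}K$ whenever $i\ge k_0$ and $|x_i|<r_0/2$. Choose $k\ge k_0$ with $|x_k|<r_0/4$ and $\omega_k<r_0^2/16$. If $x_m$ were the first later iterate outside the open ball of radius $r_0/2$, then (5.9) would give $|x_m|<r_0/2$, a contradiction.

The iterates therefore remain in this ball, and (5.9) shows that they form a Cauchy sequence. Its limit is the accumulation point $\bar x$. Finally, $v_{k+1}\to0$ by (5.4), and the graph of $\partial_EF$ is closed. Hence $\bar x$ is stationary. ∎

**Remark:** The error condition of [1, Theorem 4.7] implies condition 3 for every desingularizing function $\varrho$. That condition reads $\sum_k1/\varrho'(E_k)<\infty$, where $E_k=b\sum_{i\ge k}\epsilon_i^2$ for a constant $b>0$. Concavity of $\varrho$ gives
$$2\sqrt b\,\epsilon_k\le\varrho(E_k)-\varrho(E_{k+1})+\frac1{\varrho'(E_k)},\qquad E_k\le\frac{\varrho(E_k)}{\varrho'(E_k)}.$$
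Thus $\sum_k\epsilon_k$ and $\sum_kE_k$ are finite. The finiteness of the latter implies $\sum_kk\epsilon_k^2<\infty$.

For comparison, we record what Lemma 5.4 gives through a length estimate. This requires neither tameness nor finite quadratic variation.

**Proposition 5.6.** *Suppose that Assumption 1 holds and that $F$ has KL exponent $\theta\in[1/2,1)$ at an accumulation point $\bar x$. If $\sum_k\epsilon_k^{2(1-\theta)}<\infty$, then $x_k\to\bar x$ and $\sum_k\|\eta_k\|<\infty$.*

**Proof.** Take $J=\emptyset$ and $\beta=1-\theta$ in Lemma 5.4. Then $s_i^\nu=s_i^\theta\ge\|\eta_i\|$. As long as the iterates stay in $K$,
$$|x_m-x_k|\le C\sum_{i=k}^{m-1}\|\eta_i\|\le C\Big(\sup_{i\ge k}|u_i|^{1-\theta}+\sum_{i\ge k}\epsilon_i^{2(1-\theta)}\Big).$$
The right-hand side tends to zero. The first-exit argument in the proof of Theorem 5.5 now gives both conclusions. ∎

### 5.3. Convergence rate under summability conditions

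**Theorem 5.7.** *In the setting of Theorem 5.5, let the step size be constant, let $\theta\in(1/2,1)$, and put $p=\min\{1,4(1-\theta)\}$. If $\sum_k\epsilon_k^p<\infty$, then*
$$\operatorname{dist}(x_k,\bar x)=\mathcal O\Big(k^{-\frac{1-\theta}{2\theta-1}}+\Big(\sum_{i\ge\lfloor k/2\rfloor}\epsilon_i^p\Big)^{1/2}\Big).$$

**Proof.** Use (5.5) and (5.8) with $J=\emptyset$ and $\beta=2(1-\theta)$, and let $m\to\infty$. For large $k$,
$$\operatorname{dist}(x_k,\bar x)^2\le C\max\{u_k,0\}^\beta+C\sum_{i\ge k}\epsilon_i^p.$$
Put $l=\lfloor k/2\rfloor$ and $E=C_0\sum_{i=l}^{k-1}\epsilon_i^2$.

Case 1: $u_k\le2E$. Subadditivity of $s\mapsto s^\beta$ gives $\max\{u_k,0\}^\beta\le C\sum_{i\ge l}\epsilon_i^p$.

Case 2: $u_k>2E$. For $l\le i\le k$, let $a_i=u_i+C_0\sum_{j=i}^{k-1}\epsilon_j^2$. By (5.7), this sequence is nonincreasing. Thus $a_i\ge u_k>2E$ and $u_i\ge a_i/2$. A second use of (5.7) gives $a_i\ge a_{i+1}+ca_{i+1}^{2\theta}$. For large $k$ all $a_i$ are at most one, and hence
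$$a_{i+1}^{1-2\theta}-a_i^{1-2\theta}\ge\frac{1-(1+ca_{i+1}^{2\theta-1})^{1-2\theta}}{a_{i+1}^{2\theta-1}}\ge1-(1+c)^{1-2\theta}>0.$$
The middle inequality uses concavity of $s\mapsto1-(1+cs)^{1-2\theta}$. Summation yields $u_k\le Ck^{-1/(2\theta-1)}$.

The stated rate follows in both cases. ∎

## 6. Sharpness of the error conditions

Summability cannot be dropped for any $\theta$. Take $f=h=0$ on $\mathbb R$, a constant step, and $q\le1$. If $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$, then errors $\pm\epsilon_k$ can drive the iterates back and forth across a fixed interval forever.

The remaining lower bounds use a negative valley lying very close to two positive plateaus. Two errors of size about $\rho^N$ produce a round trip of length about $\rho$. With a constant step, its net sideways displacement is about $\rho^2$. With two step sizes, the displacement can be about $\rho$.

**Theorem 6.1.** *Let $q\in[0,1]$, let $\theta\in(1/2,1)$ be rational, and let $\alpha_1\ge\alpha_2\ge\dots>0$ tend to zero. In each case below there are semialgebraic functions $f,h$ on $\mathbb R^3$ and a bounded run of RPG-IO with $R_x(\eta)=x+\eta$ that satisfies Assumption 1. The nonzero terms of $\{\epsilon_k\}$ are $\alpha_1,\alpha_2,\dots$, and $F$ has KL exponent $\theta$ at every accumulation point.*

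*(1) The step size is constant and $h=0$. The run has infinite length if $\sum_j\alpha_j^{2(1-\theta)}=\infty$. It does not converge if $\sum_j\alpha_j^{4(1-\theta)}=\infty$.*

*(2) The step sizes take two values and $h$ is a convex quadratic. The run does not converge if $\sum_j\alpha_j^{2(1-\theta)}=\infty$.*

**Proof.** *The objective.* Put $N=1/(2(1-\theta))>1$. Let $\chi(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Set $\mu=1$ in case (1) and $\mu=0$ in case (2). Writing $x=(r,y,z)$, define
$$\Psi(s,z)=-1+(3+\mu z)\chi(s)+(3-\mu z)\chi(-s),$$
$$\Phi(r,y,z)=|r|^{2N}\Psi(y/|r|^N,z),\qquad\Phi(0,y,z)=0.$$
For $r>0$ and $s=y/r^N$,
$$\nabla\Phi=\big(r^{2N-1}(2N\Psi-Ns\Psi_s),\ r^N\Psi_s,\ r^{2N}\Psi_z\big).\tag{6.1}$$

Each entry has the form $r^aH(s,z)$ with $a\ge N$. For bounded $z$, the function $H$ is bounded and Lipschitz, and $H_s=0$ for $|s|>1$. The partial derivatives of such an entry are, almost everywhere,
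$$r^{a-1}(aH-NsH_s),\qquad r^{a-N}H_s,\qquad r^aH_z.$$
They are bounded on bounded sets. Moreover, $\Phi$ is even in $r$, and (6.1) tends to zero locally uniformly as $r\to0$. Thus $\Phi$ has a locally Lipschitz gradient.

For $|z|\le1$, the derivative $\Psi_s$ vanishes only when $s=0$ or $|s|\ge1$, and at those points $|\Psi|\ge1$. By compactness, the vector $(2N\Psi-Ns\Psi_s,\Psi_s)$ is bounded away from zero. Since $2N\theta=2N-1$, we obtain
$$|\nabla\Phi|\ge c|r|^{2N-1}\ge c|\Phi|^\theta\qquad\text{on }[-1,1]^3.\tag{6.2}$$

Let $F(x)=\chi(5-|x|^2)\Phi(x)$. This function is semialgebraic and bounded, has a Lipschitz gradient, and equals $\Phi$ near the cube. Take $h=0$ in case (1) and $h=\frac12(r+z)^2$ in case (2), and put $f=F-h$.

We use the oracles $\nabla f+e_k$ of Example 1, with common constant $L$. Fix $0<t\le\min\{1/(2L+2),1/(60N)\}$. Take $t_k=t$ in case (1) and $t_k\in\{t,t/2\}$ in case (2). The subproblem is a strongly convex quadratic, and its minimizer gives
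$$x_{k+1}=x_k-(I/t_k+\nabla^2h)^{-1}(\nabla F(x_k)+e_k).\tag{6.3}$$
All errors will be parallel to the $y$-axis, so they affect only the $y$-component of the step.

*The cycles.* Inside the cube, with $r>0$, consider the valley $y=0$ and the plateaus $\pm y\ge r^N$. By (6.1),
$$\nabla F=\begin{cases}(-2Nr^{2N-1},\,0,\,0)&\text{in the valley},\\ \big(2N(2\pm\mu z)r^{2N-1},\,0,\,\pm\mu r^{2N}\big)&\text{on the plateaus}.\end{cases}$$
Write $\Delta$ for the change in one step. On these sets, (6.3) gives
$$\begin{aligned}&\text{case (1):}&&\Delta r=-t\,\partial_rF,&&\Delta z=-t\,\partial_zF,\\ &\text{case (2):}&&\Delta r=-\frac{t_k(1+t_k)}{1+2t_k}\,\partial_rF,&&\Delta z=-\frac{t_k}{1+t_k}\,\Delta r.\end{aligned}\tag{6.4}$$
In both cases $|\Delta r|\le r/10$. The coordinate $r$ increases in the valley and decreases on the plateaus. The coordinate $y$ changes only when an error is applied.

Set $\rho_j=b\,\alpha_{2j}^{1/N}$, where $b>0$ is so small that $\rho_1\le1/20$ and $2(2b)^N\le t$. Start at $(\rho_1/2,0,0)$. Cycle $j$ begins in the valley with $0<r\le\rho_j/2$ and has two phases.

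- Move along the valley. At the step that first gives $r\ge\rho_j$, apply an error that sets $y=\pm(2\rho_j)^N$. Since $r\le2\rho_j$, the new point lies on a plateau.
- Move along that plateau. At the step that first gives $r\le\rho_{j+1}/2$, apply an error that resets $y=0$.

Each phase ends after finitely many steps, because $|\Delta r|$ is bounded away from zero during it. Both errors have norm at most $2(2\rho_j)^N/t\le\alpha_{2j}$. We may therefore set $\epsilon_k=\alpha_{2j-1}$ and $\epsilon_k=\alpha_{2j}$ at these two steps, and $\epsilon_k=0$ elsewhere.

The total variation of $r$ during cycle $j$ lies in $[\rho_j,4\rho_j]$.

*The drift.* In case (1), put $\zeta=z$. It is constant in the first phase. In the second phase it moves monotonically, in a direction fixed by our choice of plateau, and
$$|\Delta\zeta|=\frac{r|\Delta r|}{2N(2\pm z)}.$$
Over this phase, $\frac38\rho_j^2=\int_{\rho_j/2}^{\rho_j}r\,dr\le\sum r|\Delta r|\le4\rho_j^2$. Thus $\zeta$ moves by an amount in $[\rho_j^2/(16N),\,2\rho_j^2]$.

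In case (2), write the two values of $t_k/(1+t_k)$ as $\bar\gamma\pm\gamma_0$, where $0<\gamma_0<\bar\gamma<1$. Put $\zeta=z+\bar\gamma r$. By (6.4), $\Delta\zeta=\mp\gamma_0\Delta r$, with the sign selected by $t_k$. Choosing the step size in each phase, we can move $\zeta$ monotonically in either direction by an amount in $[\gamma_0\rho_j,\,4\gamma_0\rho_j]$.

In both cases, increase $\zeta$ until it exceeds $1/4$ at the end of a cycle, then decrease it until it is below $-1/4$, and repeat. Inductively, $|\zeta|\le1/4+1/5$ and $|z-\zeta|\le r\le1/10$. Hence the run stays in the cube and the preceding formulas remain valid. Since $r_k,y_k\to0$, all accumulation points lie on the $z$-axis in the interior of the cube. There $F=0$, and (6.2) gives KL exponent $\theta$.

The run has infinite length if $\sum_j\rho_j=\infty$. The direction of $\zeta$ reverses infinitely often if $\sum_j\rho_j^2=\infty$ in case (1), or if $\sum_j\rho_j=\infty$ in case (2), and then the run does not converge. Since $\{\alpha_j\}$ is nonincreasing and $1/N=2(1-\theta)$, these are the stated conditions. ∎

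Theorem 5.5, Proposition 5.6, Theorem 6.1 and the example opening this section give the following characterization.

**Corollary 6.2.** *Let $q\in[0,1]$, let $\theta\in[1/2,1)$ be rational, and let $\alpha_j$ be positive and nonincreasing with limit zero. Consider all runs that satisfy Assumption 1, have nonzero errors $\alpha_1,\alpha_2,\dots$ at arbitrary times, and have an accumulation point at which $F$ is tame with KL exponent $\theta$.*

*(1) All such runs whose step sizes have finite quadratic variation converge if and only if $\sum_j\alpha_j^{\min\{1,4(1-\theta)\}}<\infty$. The same equivalence holds for constant step sizes.*

*(2) All such runs converge if and only if $\sum_j\alpha_j^{2(1-\theta)}<\infty$.*

**Remark:** For rational $\theta>3/4$, the errors $\alpha_j=j^{-1/(4(1-\theta))}$ are summable, yet the run in Theorem 6.1(1) does not converge. Since a KL exponent can be increased, summable errors fail for every real $\theta>3/4$. For $\theta=3/4$ and $\alpha_j=j^{-2}$, the same construction has infinite length but converges by Theorem 5.5.

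## 7. Conclusion

For tame objectives and step sizes of finite quadratic variation, the tail condition of [1] can be replaced by (1.3). The optimal summability exponent is $\min\{1,4(1-\theta)\}$, so summable errors suffice exactly up to KL exponent $3/4$. The gain over length estimates comes from (5.5), which controls the squared displacement by the sum of the objective gaps.

Our lower bounds concern the sizes of the errors when their timing is unrestricted. We do not claim that (1.3) is necessary for each fixed schedule. The counterexamples have Lipschitz gradients but are not analytic, so a larger threshold for smoother objectives is not excluded.

## References

[1] C. Huang, X. Xie, A. Qi, L. Yang, Q. Zhang, Convergence analysis of the Riemannian proximal gradient method with inexact oracle, arXiv:2606.25764 (2026).

[2] W. Huang, K. Wei, Riemannian proximal gradient methods, Math. Program. 194 (2022) 371–413.

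[3] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[4] Y. Nabou, F. Glineur, I. Necoara, Proximal gradient methods with inexact oracle of degree $q$ for composite optimization, Optim. Lett. 19 (2025) 285–306.

[5] P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015) 874–900.

[6] T. Sun, H. Jiang, L. Cheng, W. Zhu, A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations, arXiv:1709.04072 (2017).

[7] X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, SIAM J. Optim. 33 (2023) 1092–1120.

[8] J. Qiu, B. Ma, X. Li, A. Milzarek, A KL-based analysis framework with applications to non-descent optimization methods, arXiv:2406.02273 (2024).

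[9] B. S. Mordukhovich, P. Pérez-Aros, Inexact proximal random reshuffling in nonconvex optimization, arXiv:2611.15916 (2026).

[10] L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868 (2025).

[11] E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060 (2026).

[12] F. H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[13] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[14] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

[15] A. Parusiński, Lipschitz properties of semi-analytic sets, Ann. Inst. Fourier 38 (4) (1988) 189–213.

[16] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. Éc. Norm. Supér. 27 (1994) 661–696.

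[17] N. Nguyen, G. Valette, Lipschitz stratifications in o-minimal structures, Ann. Sci. Éc. Norm. Supér. 49 (2016) 399–421.

[18] K. Kurdyka, A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, Adv. Stud. Pure Math. 43 (2006) 137–177.
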